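# Efficient Estimation of Rational Inattention–Additive Random Utility Models: Sharp Simulation Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much simulation is needed to estimate parametric rational inattention–additive random utility models efficiently. Zhu (2026) shows that simulated and exact maximum likelihood are first-order equivalent under high-level conditions. One of these, smoothness of the simulated likelihood, turns out to fail with probability approaching one. We replace the conditions with restrictions on the model's primitives and derive the simulation bias. Equivalence holds when all three draw sizes grow faster than $\sqrt N$, and this rate cannot be improved in general. We then obtain the distribution of the decision maker's optimal attention in closed form. It yields an estimator that never solves the attention problem. This estimator is root-$N$ consistent with a bounded expected number of draws per observation, and one Newton step makes it efficient when that number diverges at any rate. No procedure that sees the prior only through independent draws can guarantee equivalence with a bounded number.

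## 1 Introduction

A rationally inattentive decision maker (DM) pays for information about her payoffs before choosing among alternatives (Sims, 2003; Matějka and McKay, 2015). The rational inattention–additive random utility models (RI–ARUMs) of Kristensen and Zhu (2026) add covariates and unobserved heterogeneity to this problem. Zhu (2026) estimates a parametric version by nested simulated maximum likelihood. For each of $N$ DMs, the method uses $R_0$ draws of the taste shifter, $R_1$ draws of the payoff shock, and $S$ draws from the prior.

The main theoretical result of Zhu (2026, Proposition 4.1 and Lemma A.1) is that the exact maximum likelihood estimator (MLE) is asymptotically normal and that the simulated MLE is first-order equivalent to it. The first part assumes that the exact likelihood is smooth and dominated. The second assumes that the simulated likelihood is twice differentiable and that its score is accurate to $o_p(N^{-1/2})$. No draw sizes are shown to deliver these properties. The obstacle identified there is that the set of alternatives the DM considers changes with the parameter.

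We remove this obstacle by changing the variable of integration from the DM's known payoffs to her optimal attention weights. The weights have an explicit density on the faces of the simplex. Although the solution of the attention problem has kinks, this density is smooth in the parameter and in finitely many prior moments.

For the exact MLE, the density gives asymptotic normality with no assumed smoothness or domination of the likelihood. For the simulated MLE, we first show that the differentiability hypothesis fails. We then prove equivalence without it when $\min(R_0,R_1,S)/\sqrt N\to\infty$, and we give the bias at slower polynomial rates. An example shows that each of the three rate requirements is necessary.

Meeting these requirements costs more than $N^2$ operations per likelihood evaluation. We therefore construct an estimator that attains the same limit at nearly linear cost. Its number of draws per DM may diverge arbitrarily slowly, and a lower bound shows that divergence is needed. It remains efficient in designs where the simulated MLE is inconsistent with $R_0=N^{0.99}$.

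The $\sqrt N$ threshold is due to Lee (1995) for smooth simulators. Kristensen and Salanié (2017) give expansions, bias adjustments, and Newton refinements for smooth approximations. Armstrong et al. (2015) allow nonsmooth simulators with shared draws. McFadden (1989), Lee and Song (2015), and Lee et al. (2026) avoid simulation bias when choices or latent variables can be drawn exactly, which here presupposes an exact solution of the attention problem. To our knowledge, no earlier result gives draw sizes that suffice for RI–ARUMs.

Our construction combines several existing ideas. Kristensen and Zhu (2026, Theorem 2.1(ii)) parameterize the payoffs that lead to interior solutions, and our change of variables extends their map to every face. Deriving a density by inverting optimality conditions follows Zhou (2014) and Tian Harris et al. (2016). We remove bias with the randomized multilevel method of Rhee and Glynn (2015) and Blanchet et al. (2019). The latter apply it to constrained optimizers under strict complementarity, which fails here wherever the consideration set changes. We apply it to the density instead.

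Section 2 sets out the model and derives the density. Section 3 defines the estimators, and Section 4 gives their asymptotic theory. Section 5 compares computational costs. Section 6 offers concluding remarks, and the appendices contain the proofs.

## 2 The Parametric RI–ARUM

The choice set is $\mathcal J=\{0,\dots,J\}$. We measure payoffs in units of the known information cost and write
$$V_0=Z_0\theta+\varepsilon_0,\qquad V_1=Z_1\theta+\varepsilon_1,\qquad \theta\in\Theta\subset\mathbb R^{d_\theta}.$$
These vectors lie in $\mathbb R^{J+1}$, with the outside component equal to zero. The covariate matrices $Z=(Z_0,Z_1)$ accommodate the specification of Zhu (2026).

The DM knows $V_0$. She holds a prior $\pi$ over states $\omega=(Z_1^\omega,e^\omega)$, in which $V_1=Z_1^\omega\theta+e^\omega$. The prior may be incorrect. The researcher knows $\pi$ and the laws of $\varepsilon_0$ and $\varepsilon_1$, and observes $Z$ and the choice $Y$.

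Let $\Delta$ be the probability simplex in $\mathbb R^{J+1}$, and let $z(\omega;\theta)\in\Delta$ have components proportional to $\exp\{(Z_1^\omega\theta+e^\omega)_j\}$. We write $\nu[g]=\int g\,d\nu$ and $w^\circ=(w_j-w_0)_{j=1}^J$. The symbol $\nabla$ denotes differentiation in $\theta$, and $C$ is a constant that may change between uses.

**Assumption 2.1.**

(i) $\Theta$ is compact, and the true value $\theta_0$ is an interior point. The observations are i.i.d., the variables $Z,\varepsilon_0,\varepsilon_1$ are independent, and $\mathbb E|Z|^2<\infty$.

(ii) $\varepsilon_0^\circ$ has a positive density $f\in C^4(\mathbb R^J)$, with $|\partial^\alpha f(e)|\le C(1+|e|)^{-J-1}$ for $|\alpha|\le4$.

(iii) $\pi[e^{k|\omega|}]<\infty$ for every $k$. For each $\theta\in\Theta$, the functions $z_0,\dots,z_J$ are linearly independent in $L^1(\pi)$.

Part (ii) covers normal and multivariate logistic taste shifters. Part (iii) allows normal and bounded priors, including discrete ones. Its independence condition is the affine independence of Zhu (2026), imposed at every value of $V_0$ rather than almost every value. Parts (ii) and (iii) restrict the distributions more than that paper does, and take the place of its conditions on the likelihood.

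We also need the DM's problem under other priors $\nu$ with all exponential moments, such as empirical distributions. At $V_0=v$, her unconditional choice probabilities $p$ maximize $\nu[\ln\sum_jp_je^{v_j}z_j]$ over $\Delta$. Define the *attention weights* $q\in\Delta$ by $q_j\propto p_je^{v_j}$. By Matějka and McKay (2015), when $V_1=v_1$ she chooses $j$ with probability
$$P_j(q,v_1)=\frac{q_je^{v_{1j}}}{\sum_kq_ke^{v_{1k}}}.\tag{1}$$

The Karush–Kuhn–Tucker conditions are necessary and sufficient for $p$ (Caplin et al., 2019, Proposition 1). They require $\nu[e^{v_j}z_j/\sum_kp_ke^{v_k}z_k]\le1$, with equality when $p_j>0$. Define
$$m^\nu(q)=\nu\!\left[\frac{z}{q'z}\right],\qquad H^\nu(q)=\nu\!\left[\frac{zz'}{(q'z)^2}\right].\tag{2}$$
Then $q$ is optimal at $v$ if and only if
$$v=c\mathbf 1-\ln m^\nu(q)-t\quad\text{for some }c\in\mathbb R\text{ and }t\ge0\text{ with }t_jq_j=0\text{ for all }j.\tag{3}$$
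For necessity, take $e^c=\sum_kp_ke^{v_k}$. For sufficiency, take $p_j=q_jm_j^\nu(q)$.

Let $\kappa(\nu,\theta)$ be the smallest eigenvalue of $\nu[zz']$. By continuity, $\Theta$ is covered by a finite union $U$ of open balls on which $\kappa(\pi,\theta)\ge2\kappa_0>0$. Choose $\xi(\omega)=Ce^{C|\omega|}\ge1$ to bound each $1/z_j$ and the first three $\theta$-derivatives of $z$ on the convex hull of $U$.

**Lemma 2.1.** *Let $\theta\in U$ and $\kappa(\nu,\theta)>0$. The optimal weights $q^\nu(v;\theta)$ are unique for every $v$. If $\tilde q$ is optimal at $(\tilde v,\tilde\theta)$, with $\tilde\theta\in U$, then*
$$|q^\nu(v;\theta)-\tilde q|\le \frac{C\,\nu[\xi^3]^3}{\kappa(\nu,\theta)}\bigl(|v-\tilde v|+|\theta-\tilde\theta|\bigr).$$

Finding $q$ from $v$ requires an optimization, but Equation (3) gives $v^\circ$ explicitly from $(q,t)$. We use it as a change of variables.

For nonempty $A\subseteq\mathcal J$, let $\Delta_A$ be the set of $q\in\Delta$ with support $A$. Let $\Lambda$ be the finite measure on $\Delta$ whose restriction to $\Delta_A$ is Lebesgue measure in $|A|-1$ of the coordinates in $A$, with unit mass at each vertex. Set
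$$F_A(w)=\int_{\mathbb R_+^{\mathcal J\setminus A}}f\bigl((w-t)^\circ\bigr)\,dt,$$
where $t_j=0$ for $j\in A$. With $H_A^\nu$ denoting the $A\times A$ submatrix of $H^\nu$, define
$$\rho^\nu(q)=F_A\bigl(-\ln m^\nu(q)-Z_0\theta\bigr)\,\frac{\det H_A^\nu(q)}{\prod_{j\in A}m_j^\nu(q)},\qquad q\in\Delta_A.\tag{4}$$

**Lemma 2.2.** *Let $\theta\in U$ and $\kappa(\nu,\theta)>0$. Given $Z$, the weights $q^\nu(Z_0\theta+\varepsilon_0;\theta)$ have density $\rho^\nu$ with respect to $\Lambda$.*

Write $\bar P_j(q,u)=\mathbb E P_j(q,u+\varepsilon_1)$. For any $\nu$, define
$$\Phi_j^\nu(Z;\theta)=\int_\Delta\bar P_j(q,Z_1\theta)\,\rho^\nu(q)\,d\Lambda(q).\tag{5}$$
By Lemma 2.2, the conditional choice probability $\Pr_\theta(Y=j\mid Z)$ equals $\Phi_j:=\Phi_j^\pi$.

## 3 Estimation

### 3.1 Exact and simulated maximum likelihood

The exact MLE $\widehat\theta_N$ maximizes $L_N(\theta)=N^{-1}\sum_i\ln\Phi_{Y_i}(Z_i;\theta)$ over $\Theta$.

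The simulated MLE is that of Zhu (2026), without smoothing or trimming. For each DM, take $R_0$ draws $e_{0,i}^{(r_0)}$ of $\varepsilon_0$ and $R_1$ draws $e_{1,i}^{(r_1)}$ of $\varepsilon_1$. Take also $S$ prior draws, with empirical distribution $\widehat\pi_i$. All draws are independent of one another and of the data. Set
$$\widehat\Phi_{ij}(\theta)=\frac1{R_0R_1}\sum_{r_0,r_1}P_j\Bigl(q^{\widehat\pi_i}\bigl(Z_{0,i}\theta+e_{0,i}^{(r_0)};\theta\bigr),\,Z_{1,i}\theta+e_{1,i}^{(r_1)}\Bigr),\tag{6}$$
using any measurable selection when the inner solution is not unique. The estimator $\widehat\theta_N^{\rm sim}$ maximizes $\widehat L_N(\theta)=N^{-1}\sum_i\ln\widehat\Phi_{iY_i}(\theta)$ over $\Theta$.

### 3.2 A solver-free estimator

Equation (5) permits unbiased simulation of $\Phi$. Independently draw $q$ from $\Lambda/\Lambda(\Delta)$, a payoff shock $e_1$, and a level $l\ge1$ with probability $w_l\propto2^{-l}l^{-2}$. Then draw prior states $\omega_1,\dots,\omega_{2^l}$. Let $\nu$, $\nu_a$, and $\nu_b$ be the empirical distributions of all these states, their first half, and their second half. Define
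$$\Gamma_j(\theta)=\Lambda(\Delta)\,P_j(q,Z_1\theta+e_1)\left\{\rho^{\delta_{\omega_1}}(q)+\frac{\rho^{\nu}(q)-\frac12\rho^{\nu_a}(q)-\frac12\rho^{\nu_b}(q)}{w_l}\right\},\tag{7}$$
where $\delta_\omega$ is the point mass at $\omega$. The expected number of prior states is $\sum_ll^{-2}/\sum_l2^{-l}l^{-2}<3$.

**Lemma 3.1.** *Under Assumption 2.1, $\Gamma$ is twice continuously differentiable on $U$. For $s=0,1,2$, we have $\mathbb E[\nabla^s\Gamma(\theta)\mid Z]=\nabla^s\Phi(Z;\theta)$, and every conditional moment of $(1+|Z|)^{-s}\sup_U|\nabla^s\Gamma|$ is bounded uniformly in $Z$.*

Following McFadden (1989), we use separate draws for instruments and residuals. For each DM, let $\Gamma_i^{(1)}$ and $\Gamma_i^{(2)}$ be independent averages of $K$ copies of (7). Let $\mathbf y_i$ have components $y_{ij}=\mathbf 1\{Y_i=j\}$. The pilot estimator $\widetilde\theta_N$ minimizes over $\Theta$
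$$Q_N(\theta)=\frac1N\sum_i\frac{\bigl(\mathbf y_i-\Gamma_i^{(1)}(\theta)\bigr)'\bigl(\mathbf y_i-\Gamma_i^{(2)}(\theta)\bigr)}{(1+|Z_i|)^2}.$$

For $\tau\in(0,1]$, define
$$\widehat g_{ij}(\theta)=\mathbf 1\{|Z_i|\le1/\tau\}\frac{\nabla\Gamma_{ij}^{(1)}(\theta)}{\max\{\Gamma_{ij}^{(1)}(\theta),\tau\}},\qquad \widehat{\mathcal I}_N(\theta)=\frac1N\sum_{i,j}\widehat g_{ij}(\theta)\nabla\Gamma_{ij}^{(2)}(\theta)'.$$
The solver-free estimator takes one Newton step from the pilot:
$$\widehat\theta_N^{\rm sf}=\widetilde\theta_N+\widehat{\mathcal I}_N(\widetilde\theta_N)^{-1}\frac1N\sum_{i,j}\widehat g_{ij}(\widetilde\theta_N)\bigl(y_{ij}-\Gamma_{ij}^{(2)}(\widetilde\theta_N)\bigr).\tag{8}$$

## 4 Asymptotic Theory

We treat the three estimators in turn and then show that the conditions on the draws are sharp. An estimator is *first-order equivalent* to the exact MLE if the two differ by $o_p(N^{-1/2})$.

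### 4.1 Exact maximum likelihood

Let $s_i=\nabla\ln\Phi_{Y_i}(Z_i;\theta_0)$, $\bar s_N=N^{-1}\sum_is_i$, and $\mathcal I=\mathbb E[s_is_i']$. The next lemma shows that these objects are well defined.

**Lemma 4.1.** *Under Assumption 2.1, each $\Phi_j$ is positive and twice continuously differentiable on $U$, with $|\nabla^s\Phi_j|\le C(1+|Z|)^s$ for $s\le2$. Moreover, $\sqrt{\Phi_j}$ is Lipschitz on $\Theta$ with constant $C(1+|Z|)$, and $\mathcal I$ is finite.*

We retain identification and nonsingular information, both of which follow from the hypotheses of Zhu (2026).

**Assumption 4.1.** The matrix $\mathcal I$ is nonsingular. For $\theta\in\Theta$, $\Phi(Z;\theta)=\Phi(Z;\theta_0)$ almost surely only if $\theta=\theta_0$.

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1,*
$$\sqrt N(\widehat\theta_N-\theta_0)=\mathcal I^{-1}\sqrt N\,\bar s_N+o_p(1)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$

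The proof works with square roots of the likelihood. It therefore needs neither of the integrable envelopes in Assumptions 4.3 and 4.6(iii) of Zhu (2026).

### 4.2 Simulated maximum likelihood

We begin by showing that an argument based on a smooth simulated criterion is unavailable.

**Proposition 4.2.** *Let Assumption 2.1 hold and $S\ge N^\epsilon$ for some $\epsilon>0$. Suppose a vector $h$ satisfies $Z_1h=0$ almost surely, $Z_1^\omega h=0$ $\pi$-almost surely, and $\Pr(Z_0h\ne0)>0$. Then, for any $R_0$ and $R_1$ and any neighborhood of $\theta_0$, the probability that $\widehat L_N$ is finite and differentiable on that neighborhood tends to zero.*

In the specification of Zhu (2026), $V_0$ and $V_1$ have separate coefficients, and the rank condition supplies such an $h$. Lemma A.1 of that paper therefore does not apply in this setting. Its conclusion can nevertheless be recovered under a tail condition.

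**Assumption 4.2.** The variable $\exp(|Z|+|\varepsilon_1|)$ has all moments. Either $Z_0$ is bounded or $f(e)\ge C^{-1}\exp(-C|e|)$.

The payoff distributions in the Monte Carlo design of Zhu (2026) satisfy Assumptions 2.1 and 4.2. So do those in the ModeCanada design, if $\Theta$ excludes a zero coefficient on the inside modes' travel-time shocks.

To describe the bias, let $\dot\Phi_j(\omega)$ and $\ddot\Phi_j(\omega)$ be the first two right derivatives at zero of $u\mapsto\Phi_j^{\pi+u(\delta_\omega-\pi)}$. Given $Z$, write $P_j^*=P_j(q^\pi(V_0;\theta),V_1)$ and define
$$\sigma_{tj}^2=\operatorname{Var}\bigl(\mathbb E[P_j^*\mid Z,\varepsilon_t]\,\big|\,Z\bigr)\ \ (t=0,1),\qquad \sigma_{Sj}^2=\pi[\dot\Phi_j^2],\qquad \mu_j=\tfrac12\pi[\ddot\Phi_j].$$
These are functions of $(Z,\theta)$. Taking expectations under the true law of $(Y,Z)$, set
$$B_t(\theta)=-\mathbb E\frac{\sigma_{tY}^2}{2\Phi_Y^2}\ \ (t=0,1),\qquad B_S(\theta)=\mathbb E\left[\frac{\mu_Y}{\Phi_Y}-\frac{\sigma_{SY}^2}{2\Phi_Y^2}\right].$$
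Let $b_0,b_1,b_S$ be their gradients at $\theta_0$.

**Proposition 4.3.** *Let Assumptions 2.1, 4.1, and 4.2 hold, and let $R:=\min(R_0,R_1,S)\ge N^\epsilon$ for some $\epsilon>0$. Then $\widehat\theta_N^{\rm sim}$ is consistent, and*
$$\widehat\theta_N^{\rm sim}-\widehat\theta_N=\mathcal I^{-1}\left(\frac{b_0}{R_0}+\frac{b_1}{R_1}+\frac{b_S}{S}\right)+o_p\bigl(N^{-1/2}+R^{-1}\bigr).\tag{9}$$
*In particular, $R/\sqrt N\to\infty$ implies first-order equivalence to the exact MLE.*

The proof separates the mean of the simulation error from its fluctuations. Equation (4) makes the mean smooth and gives its expansion. The Lipschitz bound in Lemma 2.1 controls the fluctuations, so no second derivative of $\widehat L_N$ is needed.

### 4.3 The solver-free estimator

Our main result uses only the assumptions of Proposition 4.1.

**Proposition 4.4.** *Let Assumptions 2.1 and 4.1 hold.*

*(i) For any sequence $K\ge1$, including $K=1$, $\widetilde\theta_N-\theta_0=O_p(N^{-1/2})$.*

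*(ii) Let $K\to\infty$ at any rate, and let $\tau\to0$ with $\tau^{10}\min(K,N)\to\infty$. For any root-$N$ consistent pilot in (8),*
$$\sqrt N(\widehat\theta_N^{\rm sf}-\widehat\theta_N)=o_p(1),\qquad \widehat{\mathcal I}_N(\widetilde\theta_N)\xrightarrow{p}\mathcal I.$$
*Hence $\sqrt N(\widehat\theta_N^{\rm sf}-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$.*

### 4.4 Sharpness

Consider two designs with $J=1$. We display only the inside payoffs.

In *Design I*, $V_0=\theta+\varepsilon_0$, $V_1=\varepsilon_1\sim\mathcal N(0,1)$, and $\Theta=[-2,0]$. The density $f$ is symmetric, satisfies Assumption 2.1(ii), and equals $1/8$ on $[-3,3]$. The prior for $V_1$ is $\pi_t=\mathcal N(t,1)$, where $|t|<1/4$.

In *Design II*, $V_0=\theta X+\varepsilon_0$, with $X$ and $\varepsilon_0$ standard normal, and $\Theta=[0,\theta_0+1]$. The payoff $V_1$ is uniform on $[-1,1]$, and beliefs are correct.

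**Proposition 4.5.** *Both designs satisfy Assumptions 2.1 and 4.1, and Design I satisfies Assumption 4.2.*

*(i) In Design I with $\theta_0=-1$ and $t=0$, the constants $b_0,b_1,b_S$ are all positive. Thus, for $R\ge N^\epsilon$, the simulated MLE is first-order equivalent to the exact MLE if and only if $R/\sqrt N\to\infty$.*

*(ii) In Design I, suppose a procedure sees the prior only through $M_N$ independent draws. Suppose $M_N$ is independent of the data and the draws, has a law free of $(\theta_0,t)$, and satisfies $\mathbb EM_N=O(N)$. Then the procedure fails to be first-order equivalent to the exact MLE at some $(\theta_0,t)$ with $\theta_0$ interior.*

*(iii) For every $a\in(0,1)$, there is a $\theta_0$ in Design II at which the simulated MLE with $R_0=\lceil N^a\rceil$ is inconsistent, whatever $R_1$ and $S$ are.*

Parts (i) and (ii) match the rates in Propositions 4.3 and 4.4. Part (iii) shows that Assumption 4.2 cannot simply be dropped from Proposition 4.3. The failure occurs because an alternative that was actually chosen can be ignored under every simulated taste shifter. Proposition 4.4 still applies to that design.

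## 5 Computation

Table 1 compares the two simulation methods at draw sizes that guarantee first-order equivalence.

**Table 1.** Simulation requirements for fixed $J$ and $d_\theta$

| | Simulated MLE | Solver-free estimator |
|---|---|---|
| Draw sizes per DM | $R_0,R_1,S\gg\sqrt N$ | any $K\to\infty$ |
| Inner solutions per evaluation | $NR_0\gg N^{3/2}$ | none |
| Prior-state terms per evaluation | at least $NR_0S\gg N^2$ | $O(NK)$ in expectation |

The pilot can be computed with $K=1$, so each evaluation of its smooth criterion has expected cost $O(N)$. The larger $K$ is needed only for the single step (8).

These counts treat the fixed functions $F_A$ as available. For normal taste shifters, $F_A$ is a normal density times a normal orthant probability. For differences of i.i.d. standard Gumbel shocks, integrating over the common location gives
$$\rho^\nu(q)=(|A|-1)!\,\det H_A^\nu(q)\,\frac{\prod_{j\in A}e^{u_j}}{\bigl(\sum_km_k^\nu(q)e^{u_k}\bigr)^{|A|}},\qquad u=Z_0\theta.$$

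## 6 Conclusion

The distribution of optimal attention in an RI–ARUM has a closed form, which allows the estimation theory to rest on the model's primitives. The sharp threshold for nested simulated likelihood is $\sqrt N$ draws of each type per DM. The solver-free estimator is efficient with any diverging number, and this is the least possible when the prior is accessed through independent draws.

Our results hold $J$ fixed, assume identification, and require a light-tailed prior. We have not studied finite-sample performance. The variance of (7) may grow quickly with $J$, so importance sampling over consideration sets is a natural next step.

## References

Armstrong, T., Gallant, A. R., Hong, H., and Li, H. (2015). The asymptotic distribution of estimators with overlapping simulation draws. Working paper.

Blanchet, J. H., Glynn, P. W., and Pei, Y. (2019). Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

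Caplin, A., Dean, M., and Leahy, J. (2019). Rational inattention, optimal consideration sets, and stochastic choice. *Review of Economic Studies*, 86.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13.

Kristensen, D. and Salanié, B. (2017). Higher-order properties of approximate estimators. *Journal of Econometrics*, 198.

Kristensen, D. and Zhu, R. (2026). Identification of rational inattention–additive random utility models. arXiv:2611.14752.

Lee, D. and Song, K. (2015). Simulated maximum likelihood estimation for discrete choices using transformed simulated frequencies. *Journal of Econometrics*, 187.

Lee, L.-F. (1995). Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory*, 11.

Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2026). SAUSS: Stochastic approximation with unbiased simulated scores for limited dependent variable models. arXiv:2608.25304.

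Matějka, F. and McKay, A. (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review*, 105.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.

Sims, C. A. (2003). Implications of rational inattention. *Journal of Monetary Economics*, 50.

Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N., and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association*, 109.

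Zhu, R. (2026). Estimation of rational inattention–additive random utility models. arXiv:2610.16701.

## Appendix A: Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

Extend $m=m^\nu$ to nonzero $x\in\mathbb R_+^{J+1}$ by (2), and put $M=\nu[\xi^3]$. Since $1/\xi\le z_j\le1$, Jensen's inequality gives
$$\frac1{M|x|_1}\le m_j(x)\le\frac M{|x|_1}.\tag{A.1}$$
Let $p$ be optimal at $(v,\theta)$. Set $a_j=\exp(\max_kv_k-v_j)\ge1$ and $x_j=p_j/a_j$. Then $q=x/|x|_1$ and $|x|_1\le1$. The optimality conditions read $m_j(x)\le a_j$, with equality when $x_j>0$.

Some $a_j$ equals one, so (A.1) gives $|x|_1\ge1/M$, and hence $m_j(x)\le M^2$ for all $j$. The optimality conditions therefore still hold after replacing $a_j$ by $\min(a_j,M^2)$. After this replacement, $a$ is Lipschitz in $v$ with constant $CM^2$.

Define $\tilde x$ and $\tilde a$ in the same way at $(\tilde v,\tilde\theta)$. The two sets of conditions imply
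$$(m(x;\theta)-a)'(\tilde x-x)\le0,\qquad(m(\tilde x;\tilde\theta)-\tilde a)'(x-\tilde x)\le0.$$
In addition,
$$\bigl(m(x;\theta)-m(\tilde x;\theta)\bigr)'(\tilde x-x)=\nu\!\left[\frac{(z'(\tilde x-x))^2}{(x'z)(\tilde x'z)}\right]\ge\kappa(\nu,\theta)|\tilde x-x|^2.$$
Combining the three inequalities gives
$$\kappa(\nu,\theta)|\tilde x-x|\le|a-\tilde a|+|m(\tilde x;\tilde\theta)-m(\tilde x;\theta)|.$$
Because $|\nabla(z_j/\tilde x'z)|\le C\xi^3/|\tilde x|_1$, the last term is at most $CM^2|\theta-\tilde\theta|$. Finally, $|q-\tilde q|\le CM|x-\tilde x|$. This proves the bound, and taking $(\tilde v,\tilde\theta)=(v,\theta)$ proves uniqueness. ∎

### A.2 Proof of Lemma 2.2

Fix $A$, and define $T_A(q,t)=(-\ln m(q)-t)^\circ$ on $\Delta_A\times\mathbb R_+^{\mathcal J\setminus A}$, a set of dimension $J$. By (3), $q\in\Delta_A$ is optimal at $v$ exactly when $v^\circ=T_A(q,t)$ for some $t$. The map $T_A$ is one-to-one. Indeed, $v$ determines $q$ by Lemma 2.1, any coordinate in $A$ then determines $c$ in (3), and $t$ follows.

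To find its Jacobian, consider $\Psi(x_A,t)=-\ln m(x)-t$ for $x$ with support $A$. The coordinates of $\Psi$ in $A$ do not involve $t$, and their derivative in $x_A$ is $\operatorname{diag}(1/m_j)_{j\in A}H_A$. The absolute Jacobian determinant of $\Psi$ is thus $\det H_A/\prod_{j\in A}m_j$.

Write $x=e^cq$. By homogeneity, $\Psi(x_A,t)=c\mathbf 1+\Psi(q_A,t)$. The coordinate change $(c,q)\mapsto x_A$ has absolute determinant one at $c=0$, as does $w\mapsto(w_0,w^\circ)$. In these coordinates, $\Psi$ becomes
$$(c,q,t)\mapsto\bigl(c+\Psi_0(q_A,t),\,T_A(q,t)\bigr).$$
Hence $T_A$ has absolute Jacobian determinant $\det H_A(q)/\prod_{j\in A}m_j(q)$.

Apply the change-of-variables formula to the density $f((v-Z_0\theta)^\circ)$ of $V_0^\circ$, and integrate out $t$. This gives (4) on $\Delta_A$. The sets $\Delta_A$ partition $\Delta$. ∎

### A.3 Moment bounds

Write $X=O_*(a)$ if, for every $k$, the $L^k$ norm satisfies $\|X\|_k\le C_ka$, with $C_k$ free of $N$, the draw sizes, and $\tau$. Such bounds multiply, by Hölder's inequality. By the Marcinkiewicz–Zygmund inequality, an average of $n$ conditionally i.i.d., conditionally centered $O_*(a)$ variables is $O_*(an^{-1/2})$.

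We obtain uniform bounds from Morrey's inequality and Fubini's theorem. Let $X$ be a locally Lipschitz random function on $U$, let $k>d_\theta$, and let $B\subset U$ be a ball with center $\theta_0$ and radius $\delta$. Then
$$\Bigl\|\sup_B|X-X(\theta_0)|\Bigr\|_k\le C\delta\operatorname*{ess\,sup}_{\theta\in B}\|\nabla X(\theta)\|_k,\tag{A.2}$$
$$\Bigl\|\sup_U|X|\Bigr\|_k\le C\operatorname*{ess\,sup}_{\theta\in U}\bigl(\|X(\theta)\|_k+\|\nabla X(\theta)\|_k\bigr).\tag{A.3}$$

For fixed $Z$, put $\|X\|_{(s)}=\max_{0\le r\le s}\sup_U(1+|Z|)^{-r}|\nabla^rX|$. Let $\nu_n$ be the empirical distribution of $n$ prior draws. Define $\dot\rho(\omega)$ and $\ddot\rho(\omega)$ in the same way as $\dot\Phi$ and $\ddot\Phi$.

**Lemma A.1.** *Under Assumption 2.1, the following hold uniformly in $Z$ and $q$.*

*(a) $\|\rho^\pi\|_{(2)}$, $\|\dot\rho(\omega)\|_{(2)}$, and $\|\ddot\rho(\omega)\|_{(2)}$ are $O_*(1)$ for $\omega\sim\pi$, and $\pi[\dot\rho]=0$.*

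*(b) $\|\rho^{\nu_n}-\rho^\pi\|_{(2)}=O_*(n^{-1/2})$ and $\|\rho^{\nu_n}-\rho^\pi-\nu_n[\dot\rho]\|_{(2)}=O_*(n^{-1})$.*

*(c) $\|\mathbb E\rho^{\nu_n}-\rho^\pi-\pi[\ddot\rho]/(2n)\|_{(1)}=O(n^{-3/2})$.*

*The same bounds hold with $\int\varphi(q,Z_1\theta)\rho^\nu\,d\Lambda$ in place of $\rho^\nu$, whenever $\varphi$ and its first two derivatives in the second argument are bounded.*

*Proof.* Since $A\ne\emptyset$, the map $t\mapsto t^\circ$ is injective on $\mathbb R^{\mathcal J\setminus A}$. The integrals of $(1+|e|)^{-J-1}$ over affine subspaces of $\mathbb R^J$ are uniformly bounded. Hence $F_A$ and its first four derivatives are continuous and bounded.

Let $G(\omega;q,\theta)$ collect the integrands in (2) and their first two $\theta$-derivatives. Both $G$ and $\nabla G$ are bounded by $C\xi^C$, uniformly in $q$. By (A.3),
$$\zeta_n:=\sup_U\bigl|(\nu_n-\pi)[G]\bigr|=O_*(n^{-1/2}).$$

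Set $\nu(u)=\pi+u(\nu_n-\pi)$ for $u\in[0,1]$. For $s\le2$ and $l+s\le4$, the derivative $\partial_u^l\nabla^s\rho^{\nu(u)}$ is a finite sum of products. Each product consists of:

- a derivative of $F_A$ of order at most four;
- at most $s$ entries of $Z_0$;
- exactly $l$ entries of $(\nu_n-\pi)[G]$;
- a polynomial in $\nu(u)[G]$ and the $1/m_j^{\nu(u)}$.

By (A.1), the polynomial is bounded by $C(1+\nu_n[\xi^C])^C=O_*(1)$. Therefore
$$\sup_{u\in[0,1]}\sup_U\,(1+|Z|)^{-s}\bigl|\partial_u^l\nabla^s\rho^{\nu(u)}\bigr|\le O_*(1)\,\zeta_n^l=O_*(n^{-l/2}).$$
Taking $n=1$ gives the bounds in (a).

At $u=0$, the first $u$-derivative is linear in $(\nu_n-\pi)[G]$. It thus equals $\nu_n[\dot\rho]$ and has mean zero. The second is a quadratic form in the same centered average, so its mean is $\pi[\ddot\rho]/n$. Taylor's theorem in $u$ now gives (b) and (c). The last claim follows from the product rule and Minkowski's integral inequality. ∎

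### A.4 Proof of Lemma 3.1

Condition on $Z$ and $q$, and let $X_l=\rho^\nu-\frac12\rho^{\nu_a}-\frac12\rho^{\nu_b}$ at level $l$. Since $\nu=(\nu_a+\nu_b)/2$, the linear terms in Lemma A.1(b) cancel, so $\|X_l\|_{(2)}=O_*(2^{-l})$. With the level drawn at random, the $k$th moment of $\|X_l\|_{(2)}/w_l$ is at most
$$C_k\sum_lw_l^{1-k}2^{-kl}\le C_k'\sum_l2^{-l}l^{2k-2}<\infty.$$
Also, $\|\rho^{\delta_{\omega_1}}\|_{(2)}=O_*(1)$, and $P_j$ has bounded derivatives in $v_1$, uniformly in $q$. This proves the moment bounds.

The expression in braces in (7) has mean
$$\mathbb E\rho^{\nu_1}+\sum_{l\ge1}\bigl(\mathbb E\rho^{\nu_{2^l}}-\mathbb E\rho^{\nu_{2^{l-1}}}\bigr)=\rho^\pi.$$
Averaging over $q$ and $e_1$ gives (5). Dominated convergence extends unbiasedness to the derivatives. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

Smoothness and the derivative bounds follow from (5) and Lemma A.1(a). By (3), the $j$th vertex is optimal whenever $v_j-v_k\ge\ln\pi[\xi]$ for all $k\ne j$. This set of values of $v^\circ$ contains a fixed ball, so
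$$\inf_U\Phi_j\ge C^{-1}\inf\{f(e):|e|\le C(1+|Z_0|)\}>0.\tag{B.1}$$

For the square root we use the argument of Glaeser (1963). Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $\Theta$ lies in $U$. Take $\theta$ within $\delta$ of $\Theta$, and move a distance $u\le\delta$ against the gradient. Nonnegativity of $\Phi_j$ gives
$$0\le\Phi_j-u|\nabla\Phi_j|+C(1+|Z|)^2u^2.$$
The choice $u=\delta\sqrt{\Phi_j}/(1+|Z|)$ yields $|\nabla\Phi_j|\le C(1+|Z|)\sqrt{\Phi_j}$. This proves the Lipschitz bound for points at most $\delta$ apart, and $0\le\Phi_j\le1$ covers other pairs. It also gives $\mathbb E|s_i|^2\le C\,\mathbb E(1+|Z|)^2<\infty$. ∎

### B.2 Proof of Proposition 4.1

We use two results from van der Vaart (1998). Write $\mathbb P_N$ for the sample mean. Suppose $W_\theta$ is Lipschitz in $\theta$ near $\theta_0$ with a square-integrable constant, is differentiable at $\theta_0$, and satisfies $W_{\theta_0}=0$.

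- *Corollary 5.53.* Suppose $\mathbb EW_\theta$ has a nonsingular second-order expansion at its maximum $\theta_0$. Then any consistent $\widehat\theta$ with $\mathbb P_NW_{\widehat\theta}\ge0$ is root-$N$ consistent.
- *Lemma 19.31.* For any $h=O_p(1)$,
$$N(\mathbb P_N-\mathbb E)W_{\theta_0+h/\sqrt N}=h'\sqrt N(\mathbb P_N-\mathbb E)\nabla W_{\theta_0}+o_p(1).$$

Take $W_\theta=\sqrt{\Phi_Y(Z;\theta)/\Phi_Y(Z;\theta_0)}-1$. By Lemma 4.1, it is Lipschitz on $\Theta$ with constant $\bar W=C(1+|Z|)/\sqrt{\Phi_Y(Z;\theta_0)}$. Summing over the values of $Y$ shows that $\mathbb E\bar W^2<\infty$. Its gradient at $\theta_0$ is half the score, which has mean zero because $\sum_j\Phi_j=1$.

Since $\mathbb E(1+W_\theta)^2=1$, dominated convergence gives
$$\mathbb EW_{\theta_0+h}=-\tfrac12\mathbb EW_{\theta_0+h}^2=-\tfrac18h'\mathcal Ih+o(|h|^2).$$
The function $\mathbb EW_\theta$ is continuous, and it is negative for $\theta\ne\theta_0$ by Assumption 4.1. Because $\ln(1+x)\le x$,
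$$\mathbb P_NW_{\widehat\theta_N}\ge\tfrac12\bigl(L_N(\widehat\theta_N)-L_N(\theta_0)\bigr)\ge0.$$
The uniform law of large numbers gives consistency, and Corollary 5.53 gives the root-$N$ rate.

Now let $h=O_p(1)$, and write $W_i$ for the $i$th observation's value of $W_{\theta_0+h/\sqrt N}$. Lemma 19.31 yields
$$\sum_iW_i=\tfrac12h'\sqrt N\bar s_N-\tfrac18h'\mathcal Ih+o_p(1).$$
By dominated convergence, the supremum of $|\sqrt NW_i-h's_i/2|$ over any bounded set of $h$ tends to zero in $L^2$. Thus $\sum_iW_i^2=\frac14h'\mathcal Ih+o_p(1)$. Also, $\max_i|W_i|\le|h|\max_i\bar W_i/\sqrt N=o_p(1)$. Expanding $2\sum_i\ln(1+W_i)$ gives
$$N\bigl(L_N(\theta_0+h/\sqrt N)-L_N(\theta_0)\bigr)=h'\sqrt N\bar s_N-\tfrac12h'\mathcal Ih+o_p(1).$$
Compare $\widehat h=\sqrt N(\widehat\theta_N-\theta_0)$ with $h^*=\mathcal I^{-1}\sqrt N\bar s_N$. Optimality of $\widehat h$ implies $(\widehat h-h^*)'\mathcal I(\widehat h-h^*)\le o_p(1)$. The central limit theorem completes the proof. ∎

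### B.3 Proof of Proposition 4.2

Let $E_i=\{\inf_U\kappa(\widehat\pi_i,\theta)\ge\kappa_0\}$. By (A.3), $\sup_U|(\widehat\pi_i-\pi)[zz']|=O_*(S^{-1/2})$. Hence
$$\Pr(E_i^c)=O(S^{-k})\quad\text{for every }k,\tag{B.2}$$
and all the $E_i$ hold with probability approaching one.

Restrict $\theta$ to a segment $\theta_0+uh$, $|u|<\delta$, inside the neighborhood. Neither the prior payoffs nor $V_1$ varies along it. On $E_i$, the inner solution is therefore a fixed Lipschitz function $q_i(v)$.

Let $\mathbf e$ be the vertex of the outside alternative, and put $c_{ik}=-\ln m_k^{\widehat\pi_i}(\mathbf e)$. By (3), $q_i(v)=\mathbf e$ exactly when $v_k\le c_{ik}$ for all $k\ge1$. Fix $j$ with $\Pr((Z_0h)_j\ne0)>0$, and let $v(u)=Z_{0,i}(\theta_0+uh)+e_{0,i}^{(1)}$.

Call DM $i$ *critical* if $E_i$ holds, $Y_i=0$, $(Z_{0,i}h)_j\ne0$, and some $|u_i|<\delta$ satisfies
$$v_j(u_i)=c_{ij},\qquad v_k(u_i)<c_{ik}\quad(k\ne0,j).$$
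The $c_{ik}$ are tight, $f$ is positive and continuous, and $\Phi_0>0$. The probability of being critical is thus bounded away from zero for large $N$. By independence, some DM is critical with probability approaching one.

For such a DM, $q_i(v(u))=\mathbf e$ on one side of $u_i$, locally. On the other side, the outside weight remains positive by continuity, so (3) gives
$$v_j(u)\le\ln m_0(q)-\ln m_j(q)\le c_{ij}+C_i|q-\mathbf e|,\qquad q=q_i(v(u)).$$
Here $m=m^{\widehat\pi_i}$ and $C_i$ is a finite random constant. Thus $1-P_0$ grows at least linearly in $|u-u_i|$ on that side and vanishes on the other. The sum of the terms with $r_0=1$ in $\widehat\Phi_{i0}$ is not differentiable at $u_i$.

Every other taste draw has a density conditional on $u_i$, the covariates, and the prior draws. By Rademacher's theorem, all remaining terms in (6), for all DMs, are almost surely differentiable at $u_i$. Hence $\widehat L_N$ is either infinite or not differentiable there. ∎

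### B.4 Proof of Proposition 4.3

By Assumption 4.2 and (B.1), both $|Z|$ and $\sup_U\max_j1/\Phi_j$ are $O_*(1)$. Write $X=O_*^1(a)$ when $X(\theta)$ and $\nabla X(\theta)$ are $O_*(a)$ uniformly over almost every $\theta\in U$. We drop the index $i$ where possible, and put $D_j=\mathbf 1_E(\widehat\Phi_j-\Phi_j)$, with $E$ as in (B.2).

*Step 1: size of the simulation error.* Let $k_j(e_0,e_1;\theta)$ be the summand in (6). The function $P_j$ is Lipschitz in $q\in\Delta$ with constant $C\exp(2|v_1|)$, and Lipschitz in $v_1$ with constant $C$. By Lemma 2.1, $\mathbf 1_Ek_j$ is therefore Lipschitz in $\theta$ with an $O_*(1)$ constant.

By the theorems of Rademacher and Fubini, for almost every $\theta$ it is almost surely differentiable at $\theta$. At such $\theta$, gradients commute with conditional expectations by dominated convergence.

On $E$, Lemma 2.2 shows that the mean of $k_j$ given $(Z,\widehat\pi)$ is $\Phi_j^{\widehat\pi}$. Let $\bar k_j(e_1)$ be its mean over $e_0$ alone, and write
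$$k_j-\Phi_j^{\widehat\pi}=(k_j-\bar k_j)+(\bar k_j-\Phi_j^{\widehat\pi}).$$
Apply the Marcinkiewicz–Zygmund inequality over $r_0$ to the first term and over $r_1$ to the second. Do the same for their gradients. This gives $\mathbf 1_E(\widehat\Phi_j-\Phi_j^{\widehat\pi})=O_*^1(R^{-1/2})$. Lemma A.1 gives
$$\Phi_j^{\widehat\pi}-\Phi_j=\widehat\pi[\dot\Phi_j]+O_*^1(S^{-1})=O_*^1(S^{-1/2}).\tag{B.3}$$
Consequently $D_j=O_*^1(R^{-1/2})$.

*Step 2: its first two moments.* By Lemma A.1(c) and (B.2),
$$\mathbb E[D_j\mid Z]=\mu_j/S+O_*^1(R^{-3/2}).\tag{B.4}$$
On $E$, the variance decomposition for a two-sample average gives
$$\mathbb E[D_j^2\mid Z,\widehat\pi]=\frac{\widehat\sigma_{0j}^2}{R_0}+\frac{\widehat\sigma_{1j}^2}{R_1}+\frac{\widehat\sigma_j^2-\widehat\sigma_{0j}^2-\widehat\sigma_{1j}^2}{R_0R_1}+(\Phi_j^{\widehat\pi}-\Phi_j)^2.$$
Here $\widehat\sigma_j^2$ is the conditional variance of $k_j$, and $\widehat\sigma_{tj}^2$ is $\sigma_{tj}^2$ computed under the prior $\widehat\pi$. By Lemma 2.2, the variances $\widehat\sigma_{0j}^2$, $\widehat\sigma_{1j}^2$, and $\widehat\sigma_j^2$ are obtained by subtracting $(\Phi_j^{\widehat\pi})^2$ from
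$$\int\bar P_j^2\rho^{\widehat\pi}d\Lambda,\qquad \mathbb E_{\varepsilon_1}\Bigl(\int P_j\rho^{\widehat\pi}d\Lambda\Bigr)^2,\qquad \int\mathbb E_{\varepsilon_1}[P_j^2]\rho^{\widehat\pi}d\Lambda,$$
respectively. Lemma A.1(b) applies to each integral, uniformly in $\varepsilon_1$. Each variance thus differs from its value under $\pi$ by $O_*^1(S^{-1/2})$. Together with (B.2) and (B.3), this yields
$$\mathbb E[D_j^2\mid Z]=\frac{\sigma_{0j}^2}{R_0}+\frac{\sigma_{1j}^2}{R_1}+\frac{\sigma_{Sj}^2}{S}+O_*^1(R^{-3/2}).\tag{B.5}$$

*Step 3: the criterion.* Let $r_i=D_{iY_i}/\Phi_{Y_i}(Z_i;\theta)$, which is $O_*^1(R^{-1/2})$. Choose a smooth, compactly supported $\chi$ with $\chi(x)=\ln(1+x)$ for $|x|\le1/2$. By (A.3), $\sup_U|r_i|=O_*(R^{-1/2})$. Since $R\ge N^\epsilon$, a union bound shows that, with probability approaching one,
$$\widehat L_N-L_N=\frac1N\sum_i\chi(r_i)\quad\text{on all of }U.\tag{B.6}$$

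Taylor's theorem gives $\chi(r_i)=r_i-r_i^2/2+O_*^1(R^{-3/2})$. The draws are independent of $(Y,Z)$, so (B.4) and (B.5) imply
$$\mathbb E\nabla\chi(r_i)=\nabla B_0/R_0+\nabla B_1/R_1+\nabla B_S/S+O(R^{-3/2}).$$
By Lemma A.1(a), the functions $B_0,B_1,B_S$ have bounded second derivatives.

Put $b_N=b_0/R_0+b_1/R_1+b_S/S$ and $\eta_N=N^{-1/2}+R^{-1}$. On a fixed small ball $|h|\le\delta$, define
$$\mathcal E_N(h)=\frac1N\sum_i\bigl\{\chi(r_i(\theta_0+h))-\chi(r_i(\theta_0))\bigr\}-b_N'h.$$
Splitting its gradient into a centered average and a mean gives, for almost every $h$,
$$\|\nabla\mathcal E_N(h)\|_k\le C\bigl((NR)^{-1/2}+R^{-3/2}+|h|/R\bigr)\le CR^{-1/2}(\eta_N+|h|).$$
Apply (A.2) on the balls of radius $\min(2^l\eta_N,\delta)$, $l\ge0$. There are $O(\ln R)$ distinct radii, and summing over them gives
$$\sup_{|h|\le\delta}\frac{|\mathcal E_N(h)|}{\eta_N^2+|h|^2}=O_p(R^{-1/2}\ln R)=o_p(1).\tag{B.7}$$

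*Step 4: the estimator.* The function $\ln\Phi_Y$ and its first two derivatives have integrable envelopes. Hence $L_N$ converges uniformly to its continuous mean. By Assumption 4.1 and the information inequality, that mean is uniquely maximized at $\theta_0$. Equation (B.6) gives $\sup_\Theta|\widehat L_N-L_N|=o_p(1)$, so $\widehat h:=\widehat\theta_N^{\rm sim}-\theta_0=o_p(1)$.

Differentiating $\sum_j\Phi_j=1$ twice shows that the mean Hessian of $\ln\Phi_Y$ at $\theta_0$ is $-\mathcal I$. Expand $L_N$ to second order and use (B.6) and (B.7). For any $h=o_p(1)$,
$$\widehat L_N(\theta_0+h)-\widehat L_N(\theta_0)=(\bar s_N+b_N)'h-\tfrac12h'\mathcal Ih+o_p(\eta_N^2+|h|^2).$$
Comparing $\widehat h$ with $h^*=\mathcal I^{-1}(\bar s_N+b_N)=O_p(\eta_N)$ gives $|\widehat h-h^*|^2=o_p(\eta_N^2+|\widehat h|^2)$. Thus $\widehat h=h^*+o_p(\eta_N)$. Subtracting the expansion in Proposition 4.1 proves (9). ∎

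### B.5 Proof of Proposition 4.4

*Part (i).* Let $Q=\mathbb EQ_N$. Given $Z_i$, the choice and the two simulators are independent. Lemma 3.1 therefore gives
$$Q(\theta)-Q(\theta_0)=\mathbb E\frac{|\Phi(Z;\theta)-\Phi(Z;\theta_0)|^2}{(1+|Z|)^2}\ge C^{-1}|\theta-\theta_0|^2.$$
Near $\theta_0$, the inequality follows from Fatou's lemma, because nonsingularity of $\mathcal I$ rules out a direction in which all $\nabla\Phi_j$ vanish almost surely. Elsewhere on $\Theta$, it follows from identification and compactness.

The summands of $Q_N$ and their first two derivatives are $O_*(1)$, uniformly in $K$. By (A.3), both $Q_N-Q$ and its gradient are $O_p(N^{-1/2})$ uniformly on $U$. The first bound gives consistency. The second gives $|\widetilde\theta_N-\theta_0|^2\le O_p(N^{-1/2})|\widetilde\theta_N-\theta_0|$, which proves (i).

*Part (ii).* On $\{|Z_i|\le1/\tau\}$, the $s$th derivatives of the simulators have $O_*(\tau^{-s})$ envelopes. Hence $\widehat g_{ij}$ is locally Lipschitz, with envelopes $O_*(\tau^{-2})$ for its value and $O_*(\tau^{-4})$ for its gradient. Define
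$$\mathcal M_N(\theta)=\frac1N\sum_{i,j}\widehat g_{ij}(\theta)\bigl(y_{ij}-\Gamma_{ij}^{(2)}(\theta_0)\bigr).$$
The residuals have mean zero given $Z_i$ and the draws in $\Gamma_i^{(1)}$. Thus $\nabla\mathcal M_N(\theta)=O_*(\tau^{-4}N^{-1/2})$ for almost every $\theta$. Applying (A.2) on balls of radius proportional to $N^{-1/2}$ gives
$$\mathcal M_N(\widetilde\theta_N)-\mathcal M_N(\theta_0)=O_p(\tau^{-4}/N).$$
Expand $\Gamma_{ij}^{(2)}(\theta_0)$ around $\widetilde\theta_N$. The average in (8) then equals
$$\mathcal M_N(\theta_0)-\widehat{\mathcal I}_N(\widetilde\theta_N)(\widetilde\theta_N-\theta_0)+O_p(\tau^{-4}/N),\tag{B.8}$$
and the remainder is $o_p(N^{-1/2})$.

In what follows, functions without an argument are evaluated at $\theta_0$. Put
$$g_j=\nabla\ln\Phi_j,\qquad \lambda_j=\mathbf 1\{|Z|\le1/\tau\}\frac{\Phi_j}{\max(\Phi_j,\tau)}.$$
Then $0\le\lambda_j\le1$, and $\lambda_j\to1$ as $\tau\to0$. By Lemma 3.1, each simulator differs from $\Phi$ by $O_*(K^{-1/2})$. On $\{|Z|\le1/\tau\}$, its gradient differs from $\nabla\Phi$ by $O_*(\tau^{-1}K^{-1/2})$. It follows that $\widehat g_j=\lambda_jg_j+O_*(\tau^{-3}K^{-1/2})$.

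One DM's contribution to $\mathcal M_N(\theta_0)$ is therefore
$$\sum_j\lambda_jg_j(y_j-\Phi_j)+O_*(\tau^{-3}K^{-1/2}).$$
Her exact score is $\sum_jg_j(y_j-\Phi_j)$. Their difference has mean zero, and its second moment is at most
$$2\,\mathbb E\sum_j(1-\lambda_j)^2\Phi_j|g_j|^2+C\tau^{-6}/K.$$
This tends to zero by dominated convergence, because $\mathcal I$ is finite. Independence across DMs gives $\sqrt N(\mathcal M_N(\theta_0)-\bar s_N)=o_p(1)$.

Similarly, her contribution to $\widehat{\mathcal I}_N(\theta_0)$ is $\sum_j\lambda_j\Phi_jg_jg_j'+O_*(\tau^{-4}K^{-1/2})$. This converges in $L^1$ to $\sum_j\Phi_jg_jg_j'$, whose mean is $\mathcal I$. The envelopes also give
$$\widehat{\mathcal I}_N(\widetilde\theta_N)-\widehat{\mathcal I}_N(\theta_0)=O_p(\tau^{-5}N^{-1/2})=o_p(1).$$
Hence $\widehat{\mathcal I}_N(\widetilde\theta_N)\xrightarrow{p}\mathcal I$. Substituting (B.8) into (8) gives $\widehat\theta_N^{\rm sf}-\theta_0=\mathcal I^{-1}\bar s_N+o_p(N^{-1/2})$. Proposition 4.1 completes the proof. ∎

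### B.6 Proof of Proposition 4.5

*Preliminaries.* Identify $\omega$ with the inside prior payoff. Set $v_\nu^-=-\ln\nu[e^\omega]$ and $v_\nu^+=\ln\nu[e^{-\omega}]$. For nondegenerate $\nu$, Equation (3) shows that $q_1^\nu(v)$ is zero for $v\le v_\nu^-$, one for $v\ge v_\nu^+$, and one-to-one in between. It is continuous by Lemma 2.1, and hence nondecreasing.

In Design II, $\Phi_1$ is the convolution of a nonconstant nondecreasing function with a normal density, evaluated at $\theta X$. This convolution has a positive derivative, so Assumption 4.1 holds.

In Design I, let $\varphi(q)$ be bounded, equal to zero at $q_1=0$ and to one at $q_1=1$. If $|\theta|\le2$ and $|v_\nu^\pm|\le1$, the form of $f$ gives
$$\mathbb E\varphi\bigl(q^\nu(\theta+\varepsilon_0)\bigr)=\frac12+\frac18\left(\theta-v_\nu^++\int_{v_\nu^-}^{v_\nu^+}\varphi(q^\nu(v))\,dv\right).\tag{B.9}$$
In particular, $\Phi_1^\nu=\frac12+\frac18(\theta+k(\nu))$, where $k(\nu)$ does not depend on $\theta$. This verifies Assumption 4.1. The other assumptions claimed for the two designs are immediate.

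Interchanging the two alternatives shows that $k$ changes sign when $\nu$ is reflected about zero. In particular, $k(\pi_0)=0$. Moving the constant $t$ from $V_1$ to $V_0$ leaves the DM's problem unchanged, so
$$k(\pi_t)=t-\tfrac12+\int_{-1/2}^{1/2}\mathbb EP_1\bigl(q^{\pi_0}(v),\varepsilon_1-t\bigr)\,dv.$$
The derivative of $P_1$ in the inside payoff is $P_1(1-P_1)\in[0,1/4]$. Therefore
$$3/4\le\partial_tk(\pi_t)\le1.\tag{B.10}$$

*Part (i).* The variances $\sigma_0^2,\sigma_1^2,\sigma_S^2$ are the same for both alternatives. By the reflection property, $\ddot\Phi_j(\omega)$ is odd in $\omega$, so $\mu_j=0$. Put $\Upsilon=\Phi_0\Phi_1$. At $\theta_0=-1$, we have $\Upsilon=15/64$ and $\nabla\Upsilon=1/32$. Differentiating the definitions of $B_0,B_1,B_S$ gives
$$b_\bullet=-\frac{\nabla\sigma_\bullet^2}{2\Upsilon}+\sigma_\bullet^2\frac{\nabla\Upsilon}{\Upsilon^2},\qquad\bullet\in\{0,1,S\}.$$

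By (B.9), $\sigma_1^2$ and $\sigma_S^2$ do not depend on $\theta$. The first is positive because $\mathbb E[P_1^*\mid\varepsilon_1]$ is strictly increasing in $\varepsilon_1$. For the second, each integrand $g$ in (2) satisfies $\partial_t\pi_t[g]=\pi_0[\omega g]$ at $t=0$. The chain rule in (5) and (B.10) give $\pi_0[\omega\dot\Phi_1]=\partial_t\Phi_1^{\pi_t}|_{t=0}\ge3/32$, so $\sigma_S^2>0$. Thus $b_1>0$ and $b_S>0$.

Finally, $\sigma_0^2=\Upsilon-\zeta$, where $\zeta=\frac18\int_{-1/2}^{1/2}\bar P_1(1-\bar P_1)\,dv\le1/32$ is free of $\theta$. Hence $b_0=(\Upsilon/2-\zeta)\nabla\Upsilon/\Upsilon^2>0$.

The leading term of (9) is therefore at least a positive multiple of $1/R$. It dominates the remainder along any subsequence with $R=O(\sqrt N)$, which proves necessity.

*Part (ii).* Suppose an estimator $\theta_N^\dagger$ is equivalent to the exact MLE at every such $(\theta_0,t)$. Take $\theta_0=-1-k(\pi_t)$, which is interior by (B.10). The choices are then Bernoulli$(3/8)$ for every $t$. With $\bar Y$ their mean, the exact MLE equals $8\bar Y-4-k(\pi_t)$ with probability approaching one.

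Set $\widehat k=8\bar Y-4-\theta_N^\dagger$. Equivalence implies
$$\alpha_N(t):=\Pr\nolimits_t\bigl(|\widehat k-k(\pi_t)|\ge\tfrac38N^{-1/2}\bigr)\to0\quad\text{for every }|t|<1/4.$$
The Kullback–Leibler divergence between the laws of the procedure's inputs at $t$ and $t+N^{-1/2}$ is $\mathbb EM_N/(2N)\le C$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. By (B.10),
$$\alpha_N(t)+\alpha_N(t+N^{-1/2})\ge\tfrac12e^{-C}.$$
Integrating over $t\in(0,1/8)$ shows that $\int_0^{1/4}\alpha_N(t)\,dt$ is bounded away from zero for large $N$. This contradicts dominated convergence.

*Part (iii).* Choose $0<\theta_-<\theta_0$ with $a(1+\theta_0^2)<\theta_-^2$. Put $u_N=\sqrt{2a\ln N}$ and $x_N=(u_N+2)/\theta_-$. Consider the event
$$-x_N-1\le X_i\le-x_N,\qquad\varepsilon_{0,i}>1+\theta_0(x_N+1),\qquad\max_{r_0}e_{0,i}^{(r_0)}\le u_N.$$
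The last condition has probability tending to one. By normal tail bounds, the whole event has probability $N^{-a(1+\theta_0^2)/\theta_-^2+o(1)}$. It therefore occurs for some DM with probability approaching one.

This DM's true known payoff exceeds one, so the inside alternative dominates in every state and $Y_i=1$. For any $\theta\ge\theta_-$, all her simulated known payoffs are at most $-2$. The inside alternative is then dominated in every state, so $\widehat\Phi_{i1}(\theta)=0$ and $\widehat L_N(\theta)=-\infty$.

With probability at least $1-2Ne^{-R_0/C}\to1$, every DM has one taste draw above $1$ and another below $-1$. In that case $\widehat L_N(0)$ is finite. Hence $\Pr(\widehat\theta_N^{\rm sim}<\theta_-)\to1$, and the estimator is inconsistent. ∎
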